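\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ua}{\underline{a}}
\newcommand{\w}[2]{w_{#1\leftarrow #2}}

\begin{document}

\title{\LARGE \bf A short proof of time-scale separation for consensus
in clustered directed time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martin, Mor\u{a}rescu and Ne\v{s}i\'c studied time-varying directed
consensus networks made of strongly connected, cut-balanced clusters
that are joined by persistent links of relative strength $\eps$. They
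showed that, when the slow dynamics has a time average, the trajectory
is approximated on the whole time axis by an averaged system and a
boundary layer system. Their proof calls on a general two time-scale
averaging theorem, on a contraction theorem for cut-balanced networks,
and on an inductive lower bound for the aggregation weights. This paper
gives a self-contained proof that needs none of the three. It consists
of one Lyapunov inequality, applied to the clusters and to the whole
network, and one change of variable. The original statement leaves open
in which sense the coefficients converge as $\eps\to0$. We use two
integral conditions, both weaker than uniform convergence, and show
that the one on the slow coefficient is necessary.
\end{abstract}

\section{Introduction}

Many large networks consist of tightly knit groups that interact only
weakly with each other. Under a consensus protocol each group agrees
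quickly, and the groups then drift slowly toward a common value. This
suggests a reduced model with one state per group. For fixed undirected
graphs, the reduction is justified by singular perturbation
theory~\cite{CK,BA}. Martin, Mor\u{a}rescu and
Ne\v{s}i\'c~\cite[Theorem~1]{MMN} extended it to directed time-varying
graphs, with an error that vanishes uniformly over all times. Later
work treats the sensitivity of the agents' influence to
perturbations~\cite{MMN19}, convergence rates in clustered
networks~\cite{DBD}, and finite-horizon averaging of nonlinear
singularly perturbed systems~\cite{Deghat}. There is a parallel theory
for Markov chains~\cite{YZ}, with uniform-in-time results in the
time-homogeneous case~\cite{Jia}. We know of no proof
of~\cite[Theorem~1]{MMN} other than the original one.

Our aim is to prove that theorem from first principles. The argument
in~\cite{MMN} has three substantial parts. Exponential consensus is
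imported from Martin and Girard~\cite[Proposition~4]{MG}, who follow a
gap between agents through successive time intervals. The aggregation
weights are bounded from below by an induction over growing sets of
agents, in order to show that the averaged network is connected and
cut-balanced. Finally, five hypotheses are checked so that the
averaging theorem of Balachandra and Sethna~\cite{BS} delivers the
approximation. We replace these parts as follows:
\begin{itemize}
\item exponential consensus comes from \textbf{a single differential
inequality} (Lemma~\ref{l:key});
\item applied to the whole network, this inequality gives a decay rate
in slow time that is independent of $\eps$. The averaged system
inherits this decay, so \textbf{no lower bound on the weights and no
connectivity analysis of the averaged network are needed};
\item the same decay makes the averaging error integrable over
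$[0,\infty)$, so \textbf{one change of variable replaces the averaging
theorem}.
\end{itemize}
We work under the assumptions of~\cite{MMN}, with the meaning of the
limit $\eps\to0$ made explicit in~\eqref{eq:lim11}
and~\eqref{eq:lim22}.

Several ingredients are borrowed. Geometrically weighted sums of sorted
states, and the summation by parts used to differentiate them, are due
to Hendrickx and Tsitsiklis~\cite[Lemma~2]{HT}; a quantitative version
is~\cite[Lemma~9]{MG}. For a cut-balance constant $K$, those papers use
the ratio $1/K$. We take $1/(K+1)$ and measure the states from the
largest one, which turns the sum into a strict Lyapunov function. The
coordinates are those of~\cite{MMN}, where the cut-balance of the whole
network is also noted. The change of variable is the classical
near-identity transformation of averaging theory~\cite{SVM}.

Section~\ref{sec:prelim} states the theorem. Section~\ref{sec:model}
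constructs the coordinates and proves the decay estimates, and
Section~\ref{sec:main} completes the proof. Two examples in
Section~\ref{sec:ex} and a converse in the Appendix describe the scope
of the result; the proof does not use them.

\textbf{Notation.} We write $\|\cdot\|$ for the infinity norm of
vectors and matrices, $\un$ for a vector of ones, and
$\Delta(u)=\max_iu_i-\min_iu_i$. If $M\un=0$, then
$\|Mu\|\le\|M\|\Delta(u)$. A Laplacian is a square matrix with zero row
sums and non-positive off-diagonal entries. The relation $S\sqsubset B$
means $\emptyset\ne S\subsetneq B$. The letter $C$ denotes constants
that may change from line to line and may depend on the initial
condition, but not on time or on $\eps\in(0,1]$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model statement}

The agents $\NN=\{1,\dots,n\}$ obey
\begin{equation}\label{eq:x}
\dot x_i=\sum_{j\in\NN}a_{ij}(t)(x_j-x_i),
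\quad\text{that is,}\quad \dot x=-L(t)x.
\end{equation}
The weights $a_{ij}(t)\ge0$ are continuous in $t\ge0$ and may depend on
a parameter $\eps>0$. A partition of $\NN$ into clusters
$\CC_1,\dots,\CC_m$ of consecutive agents is fixed. We split
$L=L^I+L^E$ into the Laplacians of the links inside clusters and
between clusters.

\subsection{Framework assumptions}

Put
\[
\w{A}{B}=\sum_{i\in A,\,j\in B}a_{ij},\qquad
c^I=\min_{k,\ S\sqsubset\CC_k}\w{S}{\CC_k\setminus S}.
\]
The following conditions hold at all times, with constants $K_I\ge1$
and $\ua\in(0,1)$ that do not depend on $\eps$.

\begin{assumption}[Intra-cluster communication]\label{a:1}
We have $c^I>0$ and $\int_0^\infty c^I=\infty$. For all $k$ and
$S\sqsubset\CC_k$,
$\w{S}{\CC_k\setminus S}\le K_I\,\w{\CC_k\setminus S}{S}$.
\end{assumption}

\begin{assumption}[Inter-cluster communication]\label{a:2}
If $S\sqsubset\NN$ is a union of clusters, then
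$\w{S}{\NN\setminus S}\ge\eps\ua c^I$.
\end{assumption}

\begin{assumption}\label{a:3}
For all $k$, $\w{\CC_k}{\NN\setminus\CC_k}\le\eps c^I$.
\end{assumption}

The conditions on $c^I$ are those used in~\cite{MMN} to define the fast
time $t_f=\int_0^tc^I$ on the whole half-line. That paper also assumes
bounded, twice continuously differentiable weights and a reciprocity
inequality between clusters. We do not use these.

Passing to the fast time divides every weight by $c^I$, which preserves
continuity and Assumptions~\ref{a:1}--\ref{a:3}. \emph{From now on $t$
is the fast time, so that $c^I\equiv1$.} The slow time is
$\tau=\eps t$. A dot denotes $d/dt$ and a prime denotes $d/d\tau$.

\subsection{Main result}

Let $y_k(t)$ be the value on which $\CC_k$ would eventually agree if
all links between clusters were removed at time $t$. Let
$z(t)\in\R^{n-m}$ list, cluster by cluster, the states of the other
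agents minus that of the first agent. Section~\ref{sec:model} shows
that $(y,z)$ is a system of coordinates in which~\eqref{eq:x} reads
\begin{equation}\label{eq:yz}
\left\{
\begin{aligned}
\dot y&=\eps A_{11}(t,\eps)y+\eps A_{12}(t,\eps)z,\\
\dot z&=\eps A_{21}(t,\eps)y+A_{22}(t,\eps)z,
\end{aligned}\right.
\end{equation}
with the matrices given in~\eqref{eq:blocks}.

The theorem involves the limits $A_{11}(\cdot,0)$ and
$A_{22}(\cdot,0)$, whose mode of convergence is not specified
in~\cite{MMN}. We take them to be locally integrable functions such
that, for every $T>0$,
\begin{align}
\lim_{\eps\to0}\ \eps\int_0^{T/\eps}
\big(A_{11}(s,\eps)-A_{11}(s,0)\big)\,ds&=0,\label{eq:lim11}\\
\lim_{\eps\to0}\ \int_0^{T}
\|A_{22}(s,\eps)-A_{22}(s,0)\|\,ds&=0.\label{eq:lim22}
\end{align}

\begin{assumption}\label{a:4}
The mean $A_{av}=\lim_{T\to\infty}\frac1T\int_0^TA_{11}(s,0)\,ds$
exists.
\end{assumption}

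The averaged system and the boundary layer system are
\begin{equation}\label{eq:red}
y_s'=A_{av}\,y_s,\qquad \dot z_f=A_{22}(t,0)\,z_f .
\end{equation}

\begin{theorem}[Theorem 1 of \cite{MMN}]\label{th:main}
Let Assumptions~\ref{a:1}--\ref{a:4} hold, with the coefficients at
$\eps=0$ understood as in \eqref{eq:lim11}--\eqref{eq:lim22}. Give
\eqref{eq:yz} and~\eqref{eq:red} the same initial condition,
independent of $\eps$. Then~\eqref{eq:red} and, for every $\eps>0$,
\eqref{eq:yz} have unique solutions on $[0,\infty)$. These are bounded,
and
\begin{align}
\lim_{\eps\to0}\ \sup_{t\ge0}\|y(t,\eps)-y_s(\eps t)\|&=0,
\label{eq:cy}\\
\lim_{\eps\to0}\ \sup_{t\ge0}\|z(t,\eps)-z_f(t)\|&=0.\label{eq:cz}
\end{align}
For each $\eps>0$, as $t\to\infty$, the vectors $y(t,\eps)$ and
$y_s(\eps t)$ tend exponentially to multiples of $\un$, while
$z(t,\eps)$ and $z_f(t)$ tend exponentially to $0$.
\end{theorem}

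\begin{remark}
Conditions \eqref{eq:lim11}--\eqref{eq:lim22} do not reduce the scope
of the original result. Both hold if the coefficients converge
uniformly in time. Condition~\eqref{eq:lim22} holds whenever $A_{22}$
is jointly continuous up to $\eps=0$, and~\cite{MMN} treats it as
continuously differentiable. It is also automatic when $L^I$ does not
depend on $\eps$. Condition~\eqref{eq:lim11} is \emph{necessary}
for~\eqref{eq:cy} to hold for all initial conditions
(Proposition~\ref{p:nec}). Pointwise convergence cannot replace it
(Section~\ref{sec:ex}).
\end{remark}

\section{Two time-scale modeling}\label{sec:model}

We recall an elementary fact. If $\Lambda(t)$ is a continuous
Laplacian, the forward transition matrices of $\dot u=-\Lambda u$ are
stochastic. Indeed, $\un$ is a solution, and on a bounded interval
$e^{\kappa t}u$ solves a linear system whose matrix $\kappa I-\Lambda$
is entrywise non-negative for large $\kappa$. The intervals
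$[\min_iu_i(t),\max_iu_i(t)]$ are therefore nested. Any point $\alpha$
common to all of them satisfies
\begin{equation}\label{eq:nested}
\|u(t)-\alpha\un\|\le\Delta(u(t)),\qquad t\ge0 .
\end{equation}
Thus exponential decay of $\Delta(u)$ implies exponential consensus.

\subsection{A Lyapunov inequality}

\begin{lemma}\label{l:key}
Let $\Lambda(t)$ be the Laplacian of continuous weights $b_{ij}(t)\ge0$
on $p$ agents. Suppose that, for some $c>0$ and $K\ge1$, its cut
weights satisfy
\begin{equation}\label{eq:cut}
c\le\w{S}{S^c}\le K\,\w{S^c}{S}
\end{equation}
for all $t$ and all $S\sqsubset\{1,\dots,p\}$. Let $\rho=1/(K+1)$ and
$0<\lambda\le c\rho^p$. If $\dot u=-\Lambda u+f$ with $f$ continuous,
then
\[
\rho\,\Delta(u(t))\le e^{-\lambda t}\Delta(u(0))
+\int_0^te^{-\lambda(t-s)}\Delta(f(s))\,ds .
\]
\end{lemma}

\begin{proof}
Define
\[
V(t)=\max_{h,\pi}\ \sum_{i=1}^p\rho^i\big(u_h(t)-u_{\pi(i)}(t)\big),
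\]
where $h$ ranges over the agents and $\pi$ over their permutations. The
maximum is attained when $\pi$ sorts the states in non-decreasing order
and $h=\pi(p)$. Since $\sum_i\rho^i\le1$,
\[
\rho\,\Delta(u)\le V\le\Delta(u).
\]
As a maximum of finitely many continuously differentiable functions,
$V$ is locally Lipschitz. Fix a time $t>0$ at which it is
differentiable, and label the agents so that $u_1\le\dots\le u_p$ at
that time. The function $V-\sum_i\rho^i(u_p-u_i)$ is non-negative and
vanishes at $t$, so its derivative vanishes there too. Since
$-(\Lambda u)_p\le0$, we get
\[
\dot V=\sum_i\rho^i(\dot u_p-\dot u_i)
\le\Delta(f)-\sum_{i,j}\rho^ib_{ij}(u_j-u_i).
\]
Write each difference $u_j-u_i$ in terms of consecutive gaps. The last
sum becomes
\[
\sum_{l=1}^{p-1}(u_{l+1}-u_l)
\sum_{i\le l<j}\big(\rho^ib_{ij}-\rho^jb_{ji}\big).
\]
With $S=\{1,\dots,l\}$, the inner sum is at least
\[
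\rho^l\w{S}{S^c}-\rho^{l+1}\w{S^c}{S}
\ge\rho^l(1-K\rho)\,\w{S}{S^c}\ge\lambda ,
\]
by~\eqref{eq:cut} and $1-K\rho=\rho$. The gaps add up to
$\Delta(u)\ge V$. Hence $\dot V\le-\lambda V+\Delta(f)$ almost
everywhere, and integration gives the claim.
\end{proof}

\subsection{Aggregate state and disagreement variables}

Let $H=\mathrm{diag}(\un,\dots,\un)\in\R^{n\times m}$ have the
indicator vectors of the clusters as columns. Let $\Phi$ solve
$\dot\Phi=-L^I\Phi$, $\Phi(0)=I$. Each isolated cluster
satisfies~\eqref{eq:cut} with $c=1$ and $K=K_I$, so it reaches
consensus by Lemma~\ref{l:key} and~\eqref{eq:nested}. Therefore
$\Phi(\infty)$ exists and
\[
\Phi(\infty)\Phi(t)^{-1}=HJ(t),
\]
where the $k$-th row of $J(t)\in\R^{m\times n}$ is a probability vector
supported on $\CC_k$. In particular $JH=I$, and differentiation gives
$\dot J=JL^I$.

The aggregate state is $y=Jx$. The disagreement vector is $z=Qx$, where
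$Q$ is a constant matrix whose kernel is the range of $H$. The map
$x\mapsto(Jx,Qx)$ sends $Hy$ to $(y,0)$. It is therefore injective,
hence bijective, and its inverse has the form $x=Hy+\tilde Q(t)z$. Put
$d=\max_k\Delta(x_{\CC_k})$, where $x_{\CC_k}$ is the restriction of
$x$ to $\CC_k$. Since $y_k$ is a convex combination of the states in
$\CC_k$,
\begin{equation}\label{eq:d}
\max\{\|z\|,\|x-Hy\|\}\le d\le2\|z\|,\quad \Delta(y)\le\Delta(x).
\end{equation}
In particular $\|x(t)\|\le\|x(0)\|\le\|y(0)\|+2\|z(0)\|$. Thus $x$, $y$
and $z$ are bounded uniformly in $t$ and $\eps$.

Set $E=-L^E/\eps$. Then $E\un=0$, and $\|E\|\le2$ by
Assumption~\ref{a:3}. From $\dot J=JL^I$ we obtain
\begin{equation}\label{eq:ydot}
\dot y=\eps JEx .
\end{equation}
Together with $\dot z=-QLx$ and $L^IH=0$, this is~\eqref{eq:yz} with
\begin{equation}\label{eq:blocks}
\begin{aligned}
A_{11}&=JEH, & A_{12}&=JE\tilde Q,\\
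A_{21}&=QEH, & A_{22}&=-QL\tilde Q .
\end{aligned}
\end{equation}
The entries of $E$ between distinct clusters are non-negative, so
$-A_{11}$ is a Laplacian of norm at most $2$. Also $\|A_{21}\|\le4$.

\begin{remark}
In~\cite{MMN}, $A_{11}$ and $A_{12}$ are printed with $JL$ and then
estimated with $JL^E$ in its place. The second form, used here, is the
one obtained by differentiating $y=Jx$. The two agree when $J$ is
constant.
\end{remark}

\subsection{Time-scale separation}

\begin{lemma}\label{l:decay}
Under Assumptions~\ref{a:1}--\ref{a:3}, $\Delta(x(t))$ decays
exponentially for every $\eps>0$. Moreover, there are $\lambda,\mu>0$
such that, for all $\eps\in(0,1]$ and $t\ge0$,
\begin{equation}\label{eq:decay}
\Delta(x(t))\le Ce^{-\mu\eps t},\quad
d(t)\le C\big(e^{-\lambda t}+\eps e^{-\mu\eps t}\big).
\end{equation}
\end{lemma}

\begin{proof}
A set $S\sqsubset\NN$ either splits a cluster or is a union of
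clusters. In both cases $\w{S}{S^c}\ge c:=\min\{1,\eps\ua\}$. The
weights between clusters add up to at most $m\eps$, so
\[
\w{S}{S^c}\le K_I\w{S^c}{S}+m\eps\le(K_I+m\eps/c)\,\w{S^c}{S}.
\]
Thus Lemma~\ref{l:key} applies to the whole network with $f=0$, and
$\Delta(x)$ decays exponentially. For $\eps\le1$ we have $c=\eps\ua$,
and $K=K_I+m/\ua$ does not depend on $\eps$. This gives the first bound
with $\mu=\ua(K+1)^{-n}$.

Next apply Lemma~\ref{l:key} to $\CC_k$, with
$\lambda=(K_I+1)^{-n}>\mu$ and $f=\eps(Ex)_{\CC_k}$. Here
$\Delta(f)\le4\eps\Delta(x)\le C\eps e^{-\mu\eps t}$. The second bound
follows from
\[
\int_0^te^{-\lambda(t-s)}e^{-\mu\eps s}\,ds
\le\frac{e^{-\mu\eps t}}{\lambda-\mu}.
\]
\end{proof}

\section{Singular perturbation analysis}\label{sec:main}

\emph{Proof of Theorem~\ref{th:main}.}
All the systems are linear with locally integrable coefficients, so
their solutions exist on $[0,\infty)$ and are unique. For fixed
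$\eps>0$, Lemma~\ref{l:decay} and~\eqref{eq:nested} show that $x$ tends
exponentially to some $\alpha\un$. Hence $y-\alpha\un=J(x-\alpha\un)$
and $z=Q(x-\alpha\un)$ tend exponentially to $0$. It remains to prove
\eqref{eq:cy}, \eqref{eq:cz} and the claims on $y_s$ and $z_f$. Let
$\eps\le1$.

\smallskip
\emph{Slow variables.} Put $Y(\tau)=y(\tau/\eps,\eps)$ and
$B(\tau)=A_{11}(\tau/\eps,\eps)$. By~\eqref{eq:ydot},
\begin{equation}\label{eq:Y}
Y'=JEx=BY+r,\qquad r=JE(x-Hy),
\end{equation}
where $J,E,x,y$ are evaluated at $t=\tau/\eps$. We have
$\|Y'\|\le2\Delta(x)$ and $\|r\|\le2d$, so \eqref{eq:d}
and~\eqref{eq:decay} give
\begin{equation}\label{eq:small}
\Delta(Y)+\|Y'\|\le Ce^{-\mu\tau},\qquad
\int_0^\infty\|r\|\,d\tau\le C\eps .
\end{equation}
Define
\[
G(\tau)=\int_0^\tau(B-A_{av})\,d\sigma,\quad
\eta(\eps)=\sup_{\tau\ge0}e^{-\mu\tau/2}\|G(\tau)\| .
\]
By~\eqref{eq:lim11} and Assumption~\ref{a:4}, $G(\tau)\to0$ for each
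$\tau$ as $\eps\to0$. In particular
$-A_{av}=\lim_{\eps\to0}\int_0^1(-B)\,d\sigma$ is a Laplacian of norm
at most $2$. Hence $\|e^{\tau A_{av}}\|=1$ for $\tau\ge0$, $G\un=0$,
and $G$ is $4$-Lipschitz. The Lipschitz bound makes the convergence
$G\to0$ uniform on bounded intervals, and it gives
$\|G(\tau)\|\le4\tau$. Therefore $\eta(\eps)\to0$.

Now set $v=Y-y_s-GY$. Then $v(0)=0$ and, by~\eqref{eq:Y},
\[
v'=A_{av}v+A_{av}GY-GY'+r .
\]
Since $G\un=0$, the first bound in~\eqref{eq:small} yields
\[
\|GY\|+\|GY'\|\le C\eta(\eps)e^{-\mu\tau/2}.
\]
By variation of constants,
\[
\sup_{\tau\ge0}\|v\|
\le\int_0^\infty\big(2\|GY\|+\|GY'\|+\|r\|\big)\,d\tau .
\]
As $Y-y_s=v+GY$, we conclude that
\begin{equation}\label{eq:rate}
\sup_{\tau\ge0}\|Y(\tau)-y_s(\tau)\|\le C\big(\eps+\eta(\eps)\big).
\end{equation}
This proves~\eqref{eq:cy}. Letting $\eps\to0$ in~\eqref{eq:small} gives
$\Delta(y_s(\tau))\le Ce^{-\mu\tau}$. By~\eqref{eq:nested}, $y_s$ is
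bounded and reaches consensus exponentially.

\smallskip
\emph{Fast variables.} The error $\zeta=z-z_f$ satisfies $\zeta(0)=0$
and $\dot\zeta=A_{22}(t,0)\zeta+g$, where
\[
g=\big(A_{22}(t,\eps)-A_{22}(t,0)\big)z+\eps A_{21}y .
\]
Since $y$ and $z$ are uniformly bounded, \eqref{eq:lim22} gives
$\int_0^T\|g\|\,dt\to0$ for every $T$. By Gr\"onwall's inequality,
$\zeta\to0$ uniformly on $[0,T]$. Letting $\eps\to0$ in
$\|z\|\le d\le C(e^{-\lambda t}+\eps)$ gives
$\|z_f(t)\|\le Ce^{-\lambda t}$. Thus $z_f$ is bounded and decays
exponentially. Using these two bounds for $t\ge T$, we obtain
\[
\limsup_{\eps\to0}\ \sup_{t\ge0}\|\zeta(t)\|\le Ce^{-\lambda T},
\]
with $C$ independent of $T$. Letting $T\to\infty$
proves~\eqref{eq:cz}. \hfill$\blacksquare$

\section{Illustrations}\label{sec:ex}

\emph{Periodic weights.} Under Assumptions~\ref{a:1}--\ref{a:3},
suppose that $L^I$ and $E$ do not depend on $\eps$ and have a common
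period, as in the simulation of~\cite{MMN}. Then $J$ and $A_{11}$ are
periodic and independent of $\eps$, and
$A_{22}(\cdot,0)=-QL^I\tilde Q$. Hence $\|G\|\le C\eps$,
and~\eqref{eq:rate} bounds the slow error by $C\eps$. For the fast
error, note that $z_f=Q\Phi x(0)$. The vector $u=x-\Phi x(0)$ solves
$\dot u=-L^Iu+\eps Ex$ with $u(0)=0$. Lemma~\ref{l:key}, applied to
each cluster, gives $\|z-z_f\|=\|Qu\|\le C\eps$. In this case both
errors are $O(\eps)$ uniformly in time.

\smallskip
\emph{Pointwise limits are not enough.} Take two clusters of two
agents, with internal weights $1$. Give every link between the clusters
the weight $\eps b(\eps t)/4$, where $b(\tau)=(1+e^{-\tau})/2$. The
weights are symmetric and smooth in $(t,\eps)$, and
Assumptions~\ref{a:1}--\ref{a:3} hold with $K_I=1$ and $\ua=1/2$. Here
\[
A_{11}(t,\eps)=\frac{b(\eps t)}{2}
\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.
\]
Its pointwise limit is constant and satisfies Assumption~\ref{a:4}. If
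$y_1(0)-y_2(0)=1$, the system built from this limit predicts the
difference $e^{-\tau}$. The true difference is
$\exp(-\int_0^\tau b)$ for every $\eps$, so~\eqref{eq:cy} fails.

\section{Conclusion}

The approximation theorem of~\cite{MMN}, with the limit coefficients
understood as in \eqref{eq:lim11}--\eqref{eq:lim22}, follows from one
Lyapunov inequality and one change of variable. The reason is that the
full network is cut-balanced uniformly for $\eps\le1$. Stability can
therefore be proved before averaging and passed to the limit, rather
than proved for the averaged system and transferred back.

\appendix

We show that~\eqref{eq:lim11} cannot be weakened.

\begin{proposition}\label{p:nec}
Let Assumptions~\ref{a:1}--\ref{a:3} hold, and let $A_{11}(\cdot,0)$ be
any locally integrable function satisfying Assumption~\ref{a:4}.
If~\eqref{eq:cy} holds for every initial condition, then
\eqref{eq:lim11} holds.
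\end{proposition}

\begin{proof}
Relations \eqref{eq:Y} and~\eqref{eq:small} use only
Assumptions~\ref{a:1}--\ref{a:3}. With $\xi=Y-y_s$, they give
\[
\int_0^\tau G'y_s\,d\sigma=\xi(\tau)-\int_0^\tau(B\xi+r)\,d\sigma\to0
\]
as $\eps\to0$, uniformly on bounded intervals. Letting $y_s(0)$ run
through a basis shows that
$F(\tau)=\int_0^\tau G'(\sigma)e^{\sigma A_{av}}d\sigma$ tends to $0$
in the same sense. Integration by parts then gives
\[
G(\tau)=F(\tau)e^{-\tau A_{av}}
+\int_0^\tau F(\sigma)A_{av}e^{-\sigma A_{av}}\,d\sigma\to0 .
\]
In view of Assumption~\ref{a:4}, this is~\eqref{eq:lim11} with
$T=\tau$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CK} J.~H. Chow and P.~V. Kokotovi\'c, ``Time scale modeling of
sparse dynamic networks,'' \emph{IEEE Trans. Automat. Control},
vol.~30, 1985.

\bibitem{BA} E.~B{\i}y{\i}k and M.~Arcak, ``Area aggregation and
time-scale modeling for sparse nonlinear networks,'' \emph{Systems
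Control Lett.}, vol.~57, 2008.

\bibitem{MMN} S.~Martin, I.-C. Mor\u{a}rescu, and D.~Ne\v{s}i\'c,
``Time scale modeling for consensus in sparse directed networks with
time-varying topologies,'' in \emph{Proc. 55th IEEE Conf. Decision and
Control}, 2016. arXiv:1608.08384.

\bibitem{MMN19} S.~Martin, I.-C. Mor\u{a}rescu, and D.~Ne\v{s}i\'c,
``Consensus and influence power approximation in time-varying and
directed networks subject to perturbations,'' \emph{Int. J. Robust
Nonlinear Control}, 2019. doi:10.1002/rnc.4564.

\bibitem{DBD} A.~Dutta, A.~M. Boker, and T.~T. Doan, ``Convergence
rates of distributed consensus over cluster networks: A two-time-scale
approach,'' arXiv:2104.07781, 2021.

\bibitem{Deghat} M.~Deghat, S.~Ahmadizadeh, D.~Ne\v{s}i\'c, and
C.~Manzie, ``Closeness of solutions for singularly perturbed systems
via averaging,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.

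\bibitem{YZ} G.~Yin and Q.~Zhang, \emph{Continuous-Time Markov Chains
and Applications: A Two-Time-Scale Approach}, 2nd~ed. Springer, 2013.

\bibitem{Jia} C.~Jia, ``Reduction of Markov chains with two-time-scale
state transitions,'' arXiv:1311.2196, 2013.

\bibitem{MG} S.~Martin and A.~Girard, ``Continuous-time consensus under
persistent connectivity and slow divergence of reciprocal interaction
weights,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013. Numbering as
in arXiv:1105.2755.

\bibitem{BS} M.~Balachandra and P.~R. Sethna, ``A generalization of the
method of averaging for systems with two time scales,'' \emph{Arch.
Rational Mech. Anal.}, vol.~58, 1975.

\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of
type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE
Trans. Automat. Control}, vol.~58, 2013. Numbering as in the extended
version, arXiv:1102.2361.

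\bibitem{SVM} J.~A. Sanders, F.~Verhulst, and J.~Murdock,
\emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd~ed.
Springer, 2007.

\end{thebibliography}

\end{document}
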